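# Orthogonal Random Features Without Rotational Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal random features use frequency vectors that are pairwise orthogonal while each keeps the Fourier distribution of the kernel. For radial kernels, such vectors exist by rotation invariance. We ask how many exist for product kernels, whose frequencies have iid non-Gaussian coordinates. In the worst case, the answer in dimension $n$ is the Hurwitz–Radon number, which is $O(\log n)$ and equals $n$ only for $n=1,2,4,8$. We show that this obstruction disappears when the kernel is multiplied by a Gaussian kernel, however wide. If the Fourier distribution is subgaussian, there are then at least $n-2n^{0.9}$ orthogonal frequencies in every large dimension, and a full block of $n$ when $n$ is a large power of two. Both the orthogonality and the marginal distributions are exact. The result extends to kernels invariant under signed permutations of the coordinates.

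## 1 INTRODUCTION

Random feature maps (Rahimi and Recht, 2007) approximate a shift-invariant kernel by an average of plane waves, with frequencies drawn from its Fourier measure. The estimator is unbiased whenever each frequency has the right marginal law, so the joint law can be chosen freely. Yu et al. (2016) used this freedom to make Gaussian frequencies orthogonal. Choromanski et al. (2018) defined orthogonal random features for all radial basis function kernels (RBFs), and gave conditions under which they beat iid features.

Later work has addressed concentration (Lin et al., 2020), exact variance formulas (Demni and Kadri, 2023) and couplings of the lengths (Reid et al., 2024). Ahir and Pandit (2025) treat kernels that become radial after a linear change of variables. In each case the orthogonal directions come from a uniformly random rotation, so the features exist automatically.

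The requirement in Definition 2.2 of Choromanski et al. (2018), however, makes sense for any shift-invariant kernel: $n$ frequencies with the prescribed marginal, almost surely orthogonal. For a product kernel it becomes an elementary question. *Can a random $n\times n$ matrix have orthogonal rows, if the entries within each row are iid with a given even law $\rho$?*

For Gaussian $\rho$ the answer is yes. For $\rho$ uniform on $\{\pm1\}$, this is the existence problem for Hadamard matrices. No fixed non-Gaussian $\rho$ of finite variance is a small perturbation of the radial case. The histogram of a row reveals $\rho$, so the law of its direction becomes singular to the uniform law as $n$ grows.

Related work on the sphere concerns the second-moment condition that such directions must satisfy (Ehler, 2011), and sets of large measure that contain orthonormal bases (Zakharov, 2023). We know of no earlier existence theorem for a general class of product laws beyond the classical Hurwitz–Radon construction.

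Our contributions are as follows.

- In §3: The Hurwitz–Radon construction is optimal in the worst case (Theorem 3.1), but any Gaussian factor raises the number of orthogonal frequencies to $n$ or nearly $n$ (Theorem 3.2, the main result). We also give a condition under which the resulting features beat iid features at small distances.
- In §4: An explicit construction is exactly orthogonal, and its marginals are correct up to an error smaller than every power of $n$.
- In §5: A duality argument removes this error.

## 2 ORTHOGONAL FREQUENCIES FOR SHIFT-INVARIANT KERNELS

Let $K(\mathbf x,\mathbf y)=\mathbb E\cos\langle \mathbf w,\mathbf x-\mathbf y\rangle$, where $\mathbf w$ is drawn from an even probability measure $\mu_K$ on $\mathbb R^n$.

**Definition 2.1** (Orthogonality number). *The number $\operatorname{ort}(K)$ is the largest $m\le n$ for which there are random vectors $\mathbf w_1,\dots,\mathbf w_m$, each with law $\mu_K$, that are almost surely pairwise orthogonal.*

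Such vectors give the unbiased estimator
$$\hat K^{\rm ort}_{m,n}(\mathbf x,\mathbf y)=\frac1m\sum_{i=1}^m\cos\langle \mathbf w_i,\mathbf x-\mathbf y\rangle .$$
We write $\hat K^{\rm iid}_{m,n}$ for its counterpart with independent frequencies. When $\mu_K$ has a density, it suffices to couple the directions $\mathbf v_i=\mathbf w_i/\|\mathbf w_i\|$. We then draw the lengths independently, each from its conditional law given its direction.

**Definition 2.2.** *A measure or function on $\mathbb R^n$ is* symmetric *if it is invariant under signed permutations of the coordinates. The law of $\mathbf X$ is $S$-*subgaussian *if $\mathbb Ee^{\langle \mathbf X,\mathbf a\rangle}\le e^{S^2\|\mathbf a\|^2/2}$ for all $\mathbf a$.*

A product kernel $\prod_j\kappa(x_j-y_j)$ has the symmetric Fourier measure $\rho^{\otimes n}$, where $\kappa$ is the characteristic function of $\rho$.

Throughout, $\mathbf Z$ is an independent standard Gaussian vector and $\sigma$ is the uniform probability measure on $S^{n-1}$. Multiplying a kernel by a Gaussian kernel adds Gaussian noise to its frequencies. This can be done without losing orthogonality.

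**Lemma 2.3.** *Let $\mathbf x_1,\dots,\mathbf x_m$ be orthogonal vectors of equal nonzero length in dimension at least two, and let $t>0$. There are random orthogonal vectors $\mathbf y_1,\dots,\mathbf y_m$ of equal length such that each $\mathbf y_i$ has the law of $\mathbf x_i+\sqrt t\,\mathbf Z$.*

## 3 THE ORTHOGONALITY NUMBER OF SYMMETRIC KERNELS

### 3.1 Without a Gaussian Factor

Write $n=2^{4a+b}q$ with $q$ odd and $0\le b\le3$, and put $\operatorname{HR}(n)=8a+2^b$. By the Hurwitz–Radon theorem, this is the largest number of orthogonal $n\times n$ matrices $A_i$ such that $A_i^\top A_j$ is skew-symmetric for all $i\ne j$. The matrices can be taken to be signed permutations (Geramita and Pullman, 1974).

**Theorem 3.1.** *If $\mu_K$ is symmetric, then $\operatorname{ort}(K)\ge\operatorname{HR}(n)$. There is a compactly supported even law $\rho$ whose product kernel has $\operatorname{ort}(K)=\operatorname{HR}(n)$ for every $n$. In particular, all product kernels on $\mathbb R^n$ have a full orthogonal block if and only if $n\in\{1,2,4,8\}$.*

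### 3.2 With a Gaussian Factor

Let $Q$ be the smallest power of two that is at least $n^{0.9}$, and put $m(n)=Q\lfloor n/Q\rfloor$. Then $m(n)>n-2n^{0.9}$, and $m(n)=n$ whenever $Q$ divides $n$.

**Theorem 3.2** (Existence of orthogonal features). *For all $S,\varepsilon>0$ there is $n_0$ with the following property. Let $n\ge n_0$, and let $K_0$ be a kernel on $\mathbb R^n$ whose Fourier measure is symmetric and $S$-subgaussian. Then*
$$K(\mathbf x,\mathbf y)=K_0(\mathbf x,\mathbf y)\,e^{-\varepsilon^2\|\mathbf x-\mathbf y\|^2/2}$$
*satisfies $\operatorname{ort}(K)\ge m(n)$. In particular, $\operatorname{ort}(K)=n$ if $n$ is a power of two.*

**Corollary 3.3.** *Let $\rho$ be the convolution of an even subgaussian law on $\mathbb R$ with $N(0,\varepsilon^2)$. For every sufficiently large power of two $n$, there is a random $n\times n$ matrix with orthogonal rows, each of which has law exactly $\rho^{\otimes n}$.*

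These laws are weakly dense among all even laws. They include the products of the spectral mixture kernels of Wilson and Adams (2013),
$$\kappa(t)=\sum_l\pi_le^{-s_l^2t^2/2}\cos(\omega_lt),\qquad s_l>0,$$
with the same $\kappa$ in every coordinate.

The threshold $n_0$ must depend on $\varepsilon$. Orthogonal couplings survive weak limits, so for the kernel of Theorem 3.1 and fixed $n$, the orthogonality number stays at $\operatorname{HR}(n)$ when $\varepsilon$ is small enough.

### 3.3 Small Distances

The following is a counterpart of Theorem 3.1 of Choromanski et al. (2018).

**Proposition 3.4.** *In the setting of Corollary 3.3, suppose that $\rho$ has kurtosis at most $3$. Then for all sufficiently small $\|\mathbf x-\mathbf y\|>0$,*
$$\operatorname{MSE}(\hat K^{\rm ort}_{n,n}(\mathbf x,\mathbf y))<\operatorname{MSE}(\hat K^{\rm iid}_{n,n}(\mathbf x,\mathbf y)).$$

An example is $\kappa(t)=e^{-\varepsilon^2t^2/2}\sin(t)/t$.

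## 4 AN EXPLICIT CONSTRUCTION

For the proof of Theorem 3.2, rescale so that $\varepsilon^2=3$, adjusting $S$ accordingly. Put $m=m(n)$, $\mu_0=\mu_{K_0}$ and $\mu_t=\mu_0*N(0,tI)$. The target law is $\mu_3$.

From now on $n$ is large and constants depend only on $S$. A quantity is *negligible* if it is $O(n^{-A})$ for every fixed $A$. Call $\mathbf x$ *flat* if
$$\|\mathbf x\|_\infty\le\log n,\qquad \|\mathbf x\|^2\le Dn,\qquad\text{where }D=8(S^2+2).$$
An $S$-subgaussian vector satisfies
$$\mathbb Ee^{\|\mathbf X\|^2/(4S^2)}=\mathbb Ee^{\langle \mathbf X,\mathbf Z\rangle/(\sqrt2S)}\le\mathbb Ee^{\|\mathbf Z\|^2/4}=2^{n/2}.\tag{1}$$
Together with a union bound over the coordinates, this shows that non-flat vectors have negligible mass under $\mu_0$ and $\mu_2$.

We start from a known fact about orthogonal designs (Wallis, 1976; Geramita and Seberry, 1979).

**Lemma 4.1.** *Let $r$ be a power of two, and let the coordinates of $\mathbf u\in\mathbb R^r$ take at most three absolute values. Then there are $r$ pairwise orthogonal signed permutations of $\mathbf u$.*

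A Hadamard matrix can join several such designs, provided that their rows have equal lengths. We therefore round the squared coordinates to integer multiples of a common unit, and split them into three-valued groups with equal sums. Let $r$ be the smallest power of two that is at least $n^{2/3}$, and put
$$p=m/r\le n^{1/3},\qquad k=\lceil\log^2n\rceil,\qquad N=\lceil\log^5n\rceil .$$

**Lemma 4.2.** *Consider a list of $m$ integers in $[0,N]$ with sum $ps$, where $s$ is an integer and $k+\frac14\le s/r\le k+\frac34$. Suppose that each of $0,1,\dots,k+1$ occurs at least $n^{3/4}/4$ times. Then the list can be split into $p$ groups, each with $r$ elements, sum $s$ and at most three distinct values.*

Gaussian noise hides both the rounding and the divisibility condition on the sum.

**Proposition 4.3.** *Let $\mathbf x$ be flat and let $\Pi$ be a uniformly random signed permutation. There are random orthogonal vectors $\mathbf y_1,\dots,\mathbf y_m$ of equal nonzero length such that the law of each is at negligible total variation distance from that of $\Pi(\mathbf x+\mathbf Z)$, uniformly in $\mathbf x$.*

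## 5 FROM APPROXIMATE TO EXACT MARGINALS

Drawing $\mathbf x$ from $\mu_2$ in Proposition 4.3 gives nearly the right marginals. An exact coupling must also accommodate rare frequencies, such as those close to a coordinate axis.

We argue by duality. If no coupling exists, the obstruction is a one-sided version of a frame function in the sense of Gleason (1957). We extend functions on the sphere by $g(\mathbf w)=g(\mathbf w/\|\mathbf w\|)$.

**Lemma 5.1.** *If $\operatorname{ort}(K)<m$, there is a continuous symmetric function $g:S^{n-1}\to[-1,n]$ such that, for a constant $C_2$:*

1. *$\sum_{i=1}^mg(\mathbf v_i)\ge0$ for all orthonormal $\mathbf v_1,\dots,\mathbf v_m$;*
2. *$\int g\,d\mu_3\le4e^{-n}$;*
3. *$\sigma\{g=-1\}\ge e^{-C_2n}$.*

Properties 1 and 2, together with Proposition 4.3, force the Gaussian smoothing of $g$ to nearly vanish. The next lemma then completes a vector with $g=-1$ to a frame on whose other vectors $g$ is small on average. This contradicts property 1.

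**Lemma 5.2.** *Let $g$ be continuous on $S^{n-1}$ with $|g|\le n$, and put $U(\mathbf x)=\mathbb Eg(\mathbf x+\mathbf Z)$. Suppose that $\int|U|\,d\mu_2$ is negligible, and let $V\subset S^{n-1}$ satisfy $\sigma(V)\ge e^{-C_2n}$. Then there are random orthonormal $\mathbf v_1,\dots,\mathbf v_m$ with $\mathbf v_1\in V$ and $\mathbb Eg(\mathbf v_i)=O(n^{-2})$ for all $i\ge2$.*

The proof uses the fact that averaging over random hyperplanes suppresses high frequencies. Klartag and Regev (2011) and Zakharov (2023) exploit the same phenomenon for the uniform measure.

## 6 CONCLUSION

Rotation invariance is not needed for orthogonal random features to exist. In high dimension, invariance under signed permutations, subgaussian tails and a Gaussian factor are enough. Without the Gaussian factor, as few as $\operatorname{HR}(n)$ orthogonal frequencies may be available.

The exact coupling is non-constructive, and our $n_0$ is far too large for practical use. We do not claim a variance reduction beyond Proposition 3.4. It remains open whether a full block exists for every large $n$, and what happens for heavy-tailed laws such as that of the $\ell_1$ Laplace kernel.

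# APPENDIX

## 7 Proof of result from Section 2

### 7.1 Proof of Lemma 2.3

By the skew-product decomposition (Itô and McKean, 1965), Brownian motion started at $\mathbf x_i$ has at time $t$ the law of $R_t\Theta_T$. Here $R$ is a Bessel process started at $\|\mathbf x_i\|$, the random time is $T=\int_0^tR_s^{-2}ds$, and $\Theta$ is an independent spherical Brownian motion started at $\mathbf x_i/\|\mathbf x_i\|$.

A suitably normalized Brownian motion $O_s$ on the rotation group moves every unit vector along a spherical Brownian motion. Since the lengths agree, we can use the same $R$ and $O$ for all $i$, and set $\mathbf y_i=R_tO_T\mathbf x_i/\|\mathbf x_i\|$. ∎

## 8 Proof of results from Section 3

### 8.1 Proof of Theorem 3.1

For the lower bound, draw $\mathbf w\sim\mu_K$ and put $\mathbf w_i=A_i\mathbf w$, with signed permutation matrices $A_i$ as in §3.1.

For the upper bound, take algebraically independent numbers $a_1,a_2,\ldots\in[1,2]$. Let $\rho$ be an even law concentrated on the points $\pm a_l$, with positive mass at each. In any orthogonal coupling, with positive probability the coordinates of $\mathbf w_1$ have distinct absolute values. Fix such an outcome and an index $i>1$.

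The relation $\sum_jw_{1j}w_{ij}=0$ is a polynomial identity in the $a_l$. So the monomial at each position $j$ must cancel against one at another position $j'$. Since $|w_{1j}|\ne|w_{1j'}|$, this forces $|w_{ij}|=|w_{1j'}|$ and $|w_{ij'}|=|w_{1j}|$. Hence $\mathbf w_i=A_i\mathbf w_1$ for a signed permutation matrix $A_i$. Put $A_1=I$.

For $i\ne l$ we have $\mathbf w_1^\top A_i^\top A_l\mathbf w_1=0$. The coordinates of $\mathbf w_1$ are algebraically independent, so $A_i^\top A_l$ is skew-symmetric. There are therefore at most $\operatorname{HR}(n)$ vectors. ∎

### 8.2 Proof of Theorem 3.2 and Corollary 3.3

Suppose that $\operatorname{ort}(K)<m$ for kernels of arbitrarily large dimension. Take $g$ from Lemma 5.1, and let $U(\mathbf x)=\mathbb Eg(\mathbf x+\mathbf Z)$.

For flat $\mathbf x$, apply property 1 to the vectors of Proposition 4.3 and take expectations. Since $g$ is symmetric and $|g|\le n$, the negative part $U_-(\mathbf x)$ is negligible, uniformly in $\mathbf x$. Everywhere else $U_-\le1$, so $\int U_-\,d\mu_2$ is negligible.

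By property 2, $\int U\,d\mu_2=\int g\,d\mu_3\le4e^{-n}$. Hence $\int|U|\,d\mu_2$ is negligible. Lemma 5.2 with $V=\{g=-1\}$ now gives
$$0\le\mathbb E\sum_{i=1}^mg(\mathbf v_i)=-1+O(1/n),$$
a contradiction.

The corollary follows because a product of $S$-subgaussian laws on $\mathbb R$ is $S$-subgaussian. ∎

### 8.3 Proof of Proposition 3.4

Let $\rho$ have variance $s^2$ and fourth moment $3s^4+\beta$, where $\beta\le0$. Write $\mathbf x-\mathbf y=z\mathbf e$ with $\|\mathbf e\|=1$, and put $T=\frac1n\sum_i\langle \mathbf w_i,\mathbf e\rangle^2$. For both estimators, Taylor expansion gives
$$\operatorname{MSE}=\tfrac14z^4\operatorname{Var}T+O(z^6),$$
uniformly in $\mathbf e$. For iid frequencies,
$$n\operatorname{Var}T=2s^4+\beta\sum_je_j^4\ge2s^4+\beta .$$

For orthogonal frequencies, $T$ is a convex combination of the numbers $\|\mathbf w_i\|^2/n$, with weights $\langle \mathbf v_i,\mathbf e\rangle^2$. Almost surely the weights are positive. The numbers are almost surely distinct, because the lengths are conditionally independent and have densities. Jensen's inequality is therefore strict:
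$$\operatorname{Var}T<n\,\mathbb E\big[\langle \mathbf v_1,\mathbf e\rangle^2(\|\mathbf w_1\|^2/n-s^2)^2\big]=\frac{2s^4+\beta}{n}.$$
The last step uses $\mathbb E[\langle \mathbf v_1,\mathbf e\rangle^2\mid\|\mathbf w_1\|]=1/n$, which holds by symmetry. By compactness, the gap is uniform in $\mathbf e$. ∎

## 9 Proof of results from Section 4

### 9.1 Proof of Lemma 4.1

We recall the classical doubling argument. For nonnegative integers with $a+b+c=2^t$, we construct $\{0,\pm1\}$-matrices $A,B,C$ of order $2^t$ with disjoint supports such that
$$AA^\top=aI,\qquad BB^\top=bI,\qquad CC^\top=cI,$$
and such that $AB^\top$, $AC^\top$ and $BC^\top$ are skew-symmetric. If the absolute values $\alpha,\beta,\gamma$ occur $a,b,c$ times in $\mathbf u$, the rows of $\alpha A+\beta B+\gamma C$ then prove the lemma.

The case $t=0$ is trivial. For the inductive step, let
$$H=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
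If $a,b,c$ are all even, tensor the matrices for $(a/2,b/2,c/2)$ with $H$. Otherwise exactly two are odd, say $a\le b$. Take $A,B,C$ for the triple $(a,(b-a)/2,c/2)$ and form
$$A\otimes I,\qquad A\otimes J+B\otimes H,\qquad C\otimes H.$$
The required identities hold because $J$ is skew-symmetric, while $H$ and $JH$ are symmetric. ∎

### 9.2 Proof of Lemma 4.2

A *standard group* consists of $s-rk$ copies of $k+1$, filled up to size $r$ with copies of $k$. It has sum $s$ and contains at least $r/4$ copies of each of these two values.

Let $M=100N^3$. Reserve $4M$ standard groups, and also $pN$ *spare* copies of each of $1,\dots,k+1$. This is possible because $4Mr+pN=o(n^{3/4})$. The other elements form the *pool*.

**Main stage.** Suppose that the pool contains at least $r$ copies of some $a\le k$ and at least $r$ copies of some $b\ge k+1$. Write
$$s-ra=c(b-a)+e,\qquad 0\le e<b-a.$$
Form a group from $c$ copies of $b$, $e$ spare copies of $a+1$, and $r-c-e$ copies of $a$. The last count is nonnegative, since
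$$r-c\ge\frac{rb-s}{b-a}\ge\frac r{4N}\ge N.$$
The group has size $r$ and sum $s$. Repeat as long as possible. At most $p$ groups are formed, so the spares suffice.

**Leftovers.** The remaining pool and the unused spares together have size divisible by $r$ and, if nonempty, mean $s/r$. On one side of $s/r$ there are at most $(N+1)r+N^2p\le2Nr$ of these elements, each within distance $N$ of the mean. Every element on the other side is at distance at least $1/4$ from the mean. So there are at most $10N^2r$ leftovers in all.

Cut the leftovers other than $k$ and $k+1$ into at most $M$ batches, each consisting of at most $r/(8N)$ equal values. Complete a batch of $c$ copies of $a$ with
$$e=s-rk-c(a-k)\in[r/8,7r/8]$$
copies of $k+1$ and $r-c-e\ge0$ copies of $k$. This again gives size $r$ and sum $s$. The reserve contains at least $Mr$ copies of each of $k$ and $k+1$, which is enough.

Only the values $k$ and $k+1$ now remain. Their number is $lr$ and their sum is $ls$ for some integer $l$, so they form $l$ standard groups. ∎

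### 9.3 Proof of Proposition 4.3

Let $\varphi$ be the density of $N(0,\frac12)$. Define $\gamma>0$ by
$$\gamma^2\left(k+\tfrac12\right)=\|\mathbf x\|^2/n+\tfrac12,$$
so that $\gamma\asymp1/\log n$. For an integer $a\ge0$, we say that the points $\pm\gamma\sqrt a$ have *label* $a$. Every point of $\gamma\mathbb Z$ has a label. Call an index $j$ *central* if $x_j^2\le2D$. At least $n/2$ indices are central.

**Step 1: rounding.** For each $j$, let $\tau_j$ give weight $\gamma\varphi(\xi-x_j)$ to each $\xi\in\gamma\mathbb Z$. As a function of $\xi$, the product $\varphi(\xi-x_j)\varphi(y-\xi)$ is $(\varphi*\varphi)(y-x_j)$ times a Gaussian density of variance $1/4$. Poisson summation therefore gives, uniformly in $y$,
$$(\tau_j*\varphi)(y)=(\varphi*\varphi)(y-x_j)\big(1+O(e^{-c/\gamma^2})\big).$$
In particular, $\tau_j$ has mass $1$ and second moment $x_j^2+\frac12$, up to negligible errors. Delete the points with $|\xi|>2\log n$. This causes further negligible errors and leaves only labels at most $N$.

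So far all labels are perfect squares, so we add the missing small ones. Let $d=\lfloor\frac1{10}\log_2n\rfloor$. For each central $j$ and each $1\le a\le k+1$, put $\xi=\gamma\sqrt a$. Let $\xi_0,\dots,\xi_{d-1}$ be consecutive points of $\gamma\mathbb Z$ with $\xi_0\le\xi<\xi_1$, and let $\lambda_l$ be their Lagrange interpolation coefficients at $\xi$. Add to $\tau_j$ the signed measure
$$n^{-1/4}\Big(\delta_\xi-\sum_l\lambda_l\delta_{\xi_l}\Big).\tag{2}$$
This changes neither the mass nor the second moment.

We have $|\lambda_l|\le\binom{d-1}l\le n^{1/10}$. The nodes lie in a bounded interval, on which the original weights are at least $c\gamma$. The total change at a node is at most $(k+1)n^{-3/20}=o(\gamma)$, so the weights stay positive.

By the integral form of the interpolation remainder, the convolution of (2) with $\varphi$ has $L^1$ norm at most
$$\gamma^d\|\varphi^{(d)}\|_1\le(\gamma\sqrt{2d})^d\le n^{-c\log\log n},$$
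which is negligible.

Normalize each $\tau_j$, and let $\mathbf X$ have independent coordinates with these laws. Then $\mathbf X+\mathbf Z/\sqrt2$ is at negligible total variation distance from $\mathbf x+\mathbf Z$. Let $a_j$ be the label of $X_j$. By the Chernoff and Hoeffding bounds, the following hold outside an event of negligible probability:

- each of the labels $1,\dots,k+1$ occurs at least $n^{3/4}/4$ times;
- the label $0$ occurs at least $cn/\log n$ times;
- $\big|\frac1n\sum_ja_j-k-\frac12\big|\le\frac18$.

**Step 2: divisibility.** Let $E$ be the event that $p$ divides $\sum_ja_j$, and let $\omega=e^{2\pi i/p}$. Then
$$p\,\mathbf 1_E=\sum_{t=0}^{p-1}\prod_j\omega^{ta_j}.$$
Weighting the law of $\mathbf X+\mathbf Z/\sqrt2$ by the $t$-th term gives a complex measure of norm
$$\prod_j\int\Big|\sum_\xi\tau_j(\xi)\,\omega^{t\xi^2/\gamma^2}\varphi(y-\xi)\Big|\,dy .$$
Every factor is at most $1$. Let $t\ne0$, let $j$ be central and let $|y|\le1$. The terms $\xi=0$ and $\xi=\gamma$ then have modulus at least $c\gamma$, and their phases are $1$ and $\omega^t$. So the $j$-th factor is at most $1-c'\gamma/p^2$.

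Since $p\le n^{1/3}$, the product is at most $\exp(-c''n^{1/3}/\log n)$. Thus $p\,\mathbb P(E)-1$ is negligible, and conditioning on $E$ changes the law of $\mathbf X+\mathbf Z/\sqrt2$ negligibly.

Let $\mathbf X^*$ be $\mathbf X$ conditioned on $E$ and on the three properties of Step 1. Those properties still fail with negligible probability given $E$. Hence $\mathbf X^*+\mathbf Z/\sqrt2$ is at negligible distance from $\mathbf x+\mathbf Z$.

**Step 3: the matrix.** Set aside $n-m<2n^{0.9}$ zero coordinates of $\mathbf X^*$. This changes the mean label by $o(1)$, so Lemma 4.2 applies to the remaining labels. By Lemma 4.1, its groups give $r\times r$ matrices $B_1,\dots,B_p$ with $B_lB_l^\top=\gamma^2sI$. Every row of $B_l$ is a signed permutation of the $l$-th group of coordinates.

A Hadamard matrix of order $2^tq$ exists whenever $2^t\ge4q^2$ (Wallis, 1976). We have $p=(Q/r)\lfloor n/Q\rfloor$, where $\lfloor n/Q\rfloor\le n^{0.1}$ and $Q/r\ge n^{7/30}/2$ is a power of two. So there is a Hadamard matrix $(h_{il})$ of order $p$. When $n$ is a power of two, Sylvester's matrix suffices.

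Form the block matrix $(h_{il}B_l)_{i,l}$, a simple case of weaving (Craigen, 1995). Its rows are orthogonal, because
$$\sum_lh_{il}h_{i'l}B_lB_l^\top=p\gamma^2s\,\delta_{ii'}I.$$
Append $n-m$ zero columns. Every row is now a signed permutation of $\mathbf X^*$.

Apply one independent $\Pi$ to all rows, so that each has the law of $\Pi\mathbf X^*$. Lemma 2.3 with $t=\frac12$ completes the proof. ∎

## 10 Proof of results from Section 5

### 10.1 Proof of Lemma 5.1

**Density bounds.** The density of $\mu_3$ at $\mathbf y$ is $(6\pi)^{-n/2}\mathbb Ee^{-\|\mathbf y-\mathbf X\|^2/6}$, where $\mathbf X\sim\mu_0$. For $c=\min(\frac1{12},\frac1{8S^2})$, Jensen's inequality and (1) give
$$e^{-(\|\mathbf y\|^2+S^2n)/6}\le\mathbb Ee^{-\|\mathbf y-\mathbf X\|^2/6}\le e^{-c\|\mathbf y\|^2}\,\mathbb Ee^{2c\|\mathbf X\|^2}\le2^{n/2}e^{-c\|\mathbf y\|^2}.$$
Hence the direction of a vector drawn from $\mu_3$ has a density $f$ with respect to $\sigma$, and $e^{-C_1n}\le f\le e^{C_1n}$ for a constant $C_1$.

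**Separation.** Consider all mixtures of the measures $\frac1m\sum_i\delta_{\mathbf v_i}$, taken over orthonormal $m$-tuples. They form a weakly compact convex set. If $f\sigma$ belonged to this set, a random reordering would give each $\mathbf v_i$ the law $f\sigma$, and $\operatorname{ort}(K)\ge m$ would follow.

So the Hahn–Banach theorem gives a continuous function $h$ that has property 1 and satisfies $\int hf\,d\sigma<0$. By averaging, we may take $h$ to be symmetric. Scale it so that $\int h_-f\,d\sigma=1$. Then $\int h_+f\,d\sigma\le1$, and hence $\int h_+\,d\sigma\le e^{C_1n}$.

**The negative tail.** Let $\mathcal RF(\mathbf v)$ be the average of $F$ over the unit sphere of $\mathbf v^\perp$. Busemann's intersection inequality (see Gardner, 2007), applied to the star set with radial function $F^{1/(n-1)}$, states that for bounded $F\ge0$,
$$\int(\mathcal RF)^n\,d\sigma\le\Big(\int F^{n/(n-1)}d\sigma\Big)^{n-1}.$$
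Take $F=\min(h_+,t)$. The right side is then at most $te^{C_1n(n-1)}$.

If $h(\mathbf v_1)<-t$, property 1 gives $\sum_{i\ge2}F(\mathbf v_i)\ge t$ for every orthonormal completion. Averaging over completions gives $\mathcal RF(\mathbf v_1)\ge t/n$. By Markov's inequality,
$$\sigma\{h<-t\}\le n\,(ne^{C_1n}/t)^{n-1}\le t^{-3}\qquad\text{for }t\ge t_0:=e^{(2C_1+2)n}.$$

**Truncation.** Put $C_2=3C_1+3$ and
$$T=\inf\{t\ge0:\sigma\{h<-t\}\le e^{-C_2n}\}.$$
Then
$$\int(h+T)_-f\,d\sigma\le e^{C_1n}\int_T^\infty\sigma\{h<-t\}\,dt\le e^{C_1n}\big(t_0e^{-C_2n}+t_0^{-2}\big)\le2e^{-n}.$$
Since $\int h_-f\,d\sigma=1$, this implies $T\ge\frac12$.

Let $g$ be $h/T$ clipped to $[-1,n]$. Property 2 follows from $Tg\le h+(h+T)_-$, and property 3 follows from the definition of $T$. For property 1, if some $g(\mathbf v_i)$ equals $n$, the sum is at least $n-(m-1)>0$. Otherwise $g\ge h/T$ at every $\mathbf v_i$. ∎

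### 10.2 Proof of Lemma 5.2

**The frame.** Draw $\mathbf x\sim\mu_0$, replace it by $0$ if it is not flat, and apply Proposition 4.3. This gives orthogonal vectors $\mathbf y_1,\dots,\mathbf y_m$ of equal length. By the symmetry of $\mu_0$, the law of each is at negligible distance from $\mu_1$. Independently, draw $\mathbf v$ uniformly from $V$.

Let $\mathbf o=\pm\mathbf y_1/\|\mathbf y_1\|$, with the sign chosen so that $\langle \mathbf o,\mathbf v\rangle\le0$. The reflection exchanging $\mathbf o$ and $\mathbf v$ sends $\mathbf y_2,\dots,\mathbf y_m$ to orthogonal vectors $\mathbf c_2,\dots,\mathbf c_m\in\mathbf v^\perp$ of equal length, and
$$\|\mathbf c_i-\mathbf y_i\|=\frac{2|\langle \mathbf y_i,\mathbf v\rangle|}{\|\mathbf o-\mathbf v\|}\le\sqrt2\,|\langle \mathbf y_i,\mathbf v\rangle|.\tag{3}$$
Apply Lemma 2.3 to the $\mathbf c_i$ inside $\mathbf v^\perp$, with $t=2$. Let $\mathbf v_2,\dots,\mathbf v_m$ be the resulting directions, and put $\mathbf v_1=\mathbf v$.

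Fix $i\ge2$, and write $\mathbf y=\mathbf y_i$, $\mathbf c=\mathbf c_i$ and $\mathbf a=\mathbf c-\mathbf y$. Since $\mu_1$ is subgaussian, (3) gives a constant $A_1$ such that the event
$$G=\{\|\mathbf a\|^2\le A_1\log n\}$$
has probability at least $1-n^{-3}$. Its complement contributes at most $n^{-2}$ to $|\mathbb Eg(\mathbf v_i)|$.

**Fourier representation.** Let $P$ be the orthogonal projection onto $\mathbf v^\perp$. Define
$$F(\lambda)=\mathbb E_{\mathbf Z}\,g(\mathbf c+\lambda\mathbf v+\sqrt2P\mathbf Z),\qquad \psi(\xi)=\mathbb E_{\mathbf Z}\big[g(\mathbf c+\sqrt2\mathbf Z)\,e^{\mathrm i\sqrt2\xi\langle \mathbf Z,\mathbf v\rangle}\big].$$
The conditional expectation of $g(\mathbf v_i)$ is $F(0)$. The function $F$ is continuous and bounded by $n$, and $\psi$ is the Fourier transform of $F$ times the $N(0,2)$ density. Hence
$$F(0)=\lim_{\eta\downarrow0}\frac1{\sqrt\pi}\int\psi(\xi)e^{-\eta\xi^2}d\xi,$$
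and the expressions under the limit are bounded by $n$.

By dominated convergence, it suffices to bound $\mathbb E[\mathbf 1_G\int\psi(\xi) e^{-\eta\xi^2}d\xi]$ uniformly in $\eta$. We split the integral at $|\xi|=\Xi=\sqrt{A_2\log n}$, with the constant $A_2$ chosen below.

**High frequencies.** Condition on $\mathbf y_1,\dots,\mathbf y_m$, so that $\mathbf a$ and $G$ depend only on $\mathbf v$. Shifting the Gaussian from $\mathbf c$ to $\mathbf y$ gives $\psi(\xi)=\mathbb E_{\mathbf Z}[g(\mathbf y+\sqrt2\mathbf Z)M_{\mathbf v,\xi}]$, where
$$M_{\mathbf v,\xi}=\exp\Big(\frac{\langle \mathbf a,\mathbf Z\rangle}{\sqrt2}-\frac{\|\mathbf a\|^2}4+\mathrm i\xi\langle \mathbf y+\sqrt2\mathbf Z,\mathbf v\rangle\Big).$$
Let $\mathbf v'$ be an independent copy of $\mathbf v$, with shift $\mathbf a'$, and let $\theta$ be the angle between $\mathbf v$ and $\mathbf v'$. A Gaussian integral gives
$$\big|\mathbb E_{\mathbf Z}M_{\mathbf v,\xi}\overline{M_{\mathbf v',\xi'}}\big|=\exp\Big(\frac{\langle \mathbf a,\mathbf a'\rangle}2-(\xi'-\xi\cos\theta)^2-\xi^2\sin^2\theta\Big).$$
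Apply the Cauchy–Schwarz inequality in $\mathbf Z$, and integrate over $\xi'\in\mathbb R$ and $|\xi|>\Xi$. This yields
$$\Big|\mathbb E_{\mathbf v}\mathbf 1_G\int_{|\xi|>\Xi}\psi(\xi)e^{-\eta\xi^2}d\xi\Big|^2\le\pi\,n^{2+A_1/2}\;\mathbb E\,\frac{e^{-\Xi^2\sin^2\theta}}{\sin\theta}.\tag{4}$$

For a uniform point of the sphere, $\sin^2\theta$ has law $\operatorname{Beta}(\frac{n-1}2,\frac12)$, which stochastically dominates $\operatorname{Beta}(\frac{n-1}2,1)$. For uniform points of $V$ we therefore have
$$\mathbb P(\sin\theta\le s)\le e^{C_2n}s^{n-1}.$$
Splitting at $s_0=e^{-C_2-1}$ shows that the last expectation in (4) is at most
$$s_0^{-1}n^{-A_2s_0^2}+2s_0^{-2}e^{-n}.$$
Choose $A_2$ so large that (4) is at most $n^{-4}$. The high frequencies then contribute at most $n^{-2}$.

**Low frequencies.** Let $\mathbf Z_1,\mathbf Z_2$ be independent standard Gaussian vectors. Their sum and difference are independent, so
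$$\mathbb E\big[U(\mathbf c+\mathbf Z_1)e^{2\mathrm i\xi\langle \mathbf Z_1,\mathbf v\rangle}\big]=\mathbb E\big[g(\mathbf c+\mathbf Z_1+\mathbf Z_2)e^{\mathrm i\xi\langle \mathbf Z_1+\mathbf Z_2,\mathbf v\rangle}e^{\mathrm i\xi\langle \mathbf Z_1-\mathbf Z_2,\mathbf v\rangle}\big]=e^{-\xi^2}\psi(\xi),$$
where the expectations are over $\mathbf Z_1$ and $\mathbf Z_2$. Shift from $\mathbf c$ to $\mathbf y$ again, and use the Cauchy–Schwarz inequality and $|U|\le n$:
$$|\psi(\xi)|\le e^{\xi^2}\,\mathbb E_{\mathbf Z}|U(\mathbf c+\mathbf Z)|\le e^{\xi^2+\|\mathbf a\|^2/2}\big(n\,\mathbb E_{\mathbf Z}|U(\mathbf y+\mathbf Z)|\big)^{1/2}.$$
Consequently,
$$\mathbb E\,\mathbf 1_G\int_{|\xi|\le\Xi}|\psi(\xi)|\,d\xi\le2\Xi\,n^{A_2+(A_1+1)/2}\big(\mathbb E|U(\mathbf y+\mathbf Z)|\big)^{1/2}.$$
The law of $\mathbf y+\mathbf Z$ is at negligible distance from $\mu_2$, and $\int|U|\,d\mu_2$ is negligible by assumption. So the right side is negligible.

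Adding the contributions of the complement of $G$, the high frequencies and the low frequencies gives $\mathbb Eg(\mathbf v_i)=O(n^{-2})$. ∎
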